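\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Prem}[2]{\mathbb{P}_{#1,#2}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Spw}{\mathsf{S}_{\mathrm{pw}}}
\newcommand{\Stw}{\mathsf{S}_{\mathrm{tw}}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\reed}{\lceil(\Delta+3)/2\rceil}

\title{Limits of State Canonization and Early Pruning:\\
A Threshold at Reed's Bound for Graphs of Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Width-based automated theorem proving checks a conjecture on all graphs of width at most $k$ by exhausting the states of a dynamic programming algorithm. De Oliveira Oliveira and Urmian recently added state canonization and early pruning to this search. They observed large savings on Reed's conjecture for triangle-free graphs, but their worst-case bound remained double-exponential. We ask how much the two techniques can save on the statement that graphs of maximum degree at most $\Delta$ and girth at least $g$ are $r$-colorable, for fixed $\Delta$, $g\ge4$ and $r\ge3$.

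If $r$ is smaller than Reed's bound $\reed$, we construct graphs showing that $2^{\Omega(r^k)}$ reachable states survive both reductions. This holds already for pathwidth, whichever dynamic programming cores decide the premise and the conclusion, and it is tight. If $r$ is at least Reed's bound and $g\ge64r\ln r$, then only $2^{k^{O(1)}}$ states of the standard cores survive, even for treewidth. For large girth, the state space is therefore double-exponential exactly when $r$ is below Reed's bound. For triangle-free graphs we locate the threshold exactly when $\Delta\le4$, and at $r=(\frac12+o(1))\Delta$ for large $\Delta$.
\end{abstract}

\section{Introduction}

Suppose that the hypothesis and the conclusion of a graph-theoretic conjecture can both be decided by finite-state dynamic programming on tree decompositions. To test the conjecture on all graphs of treewidth at most $k$, one can generate every state that these algorithms reach, and look for a state that accepts the hypothesis and rejects the conclusion. This is the approach to width-based automated theorem proving introduced in \cite{OV}. A state is a set of partial solutions, so the general bound on the number of states is double-exponential in $k^{O(1)}$.

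In a recent work, de Oliveira Oliveira and Urmian \cite{OU} proposed two ways of shrinking the search. \emph{State canonization} identifies states that differ only in the names of the active vertices. \emph{Early pruning} stops at any state that violates a subgraph-closed hypothesis. Their case study is the triangle-free case of Reed's conjecture \cite{Reed}, which asserts that $\reed$ colors suffice for triangle-free graphs of maximum degree $\Delta$. In one of their experiments, the two techniques reduce more than $24$ million states to $141$. The bound that they prove is still $2^{2^{O(k^2)}}$.

This leaves open whether the reduced search is double-exponential at all, and whether better dynamic programming algorithms could prevent this. The question is a combinatorial one. A state records which colorings of the active vertices extend to the graph built so far. We therefore need to know how many sets of colorings can be expressed by graphs that satisfy the hypothesis.

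\subsection{Our Results}

Let $\Col(\Delta,g,r)$ be the statement that every graph of maximum degree at most $\Delta$ and girth at least $g$ is $r$-colorable. Reed's conjecture for triangle-free graphs is the case $g=4$, $r=\reed$. We fix $\Delta$, $g\ge4$ and $r\ge3$, and count the reachable states that survive canonization and pruning as $k$ grows. The lower bounds below hold for all dynamic programming cores that decide the hypothesis and the conclusion. The upper bounds hold for the \emph{standard cores} of Section~\ref{sec:states}, which for $g=4$ include those of \cite{OU}. All bounds hold for both pathwidth and treewidth.

\begin{enumerate}
\item If $r<\reed$, the number of states is $2^{\Theta(r^k)}$, whatever the girth (Theorem~\ref{thm:main}).
\item If $r\ge\reed$ and $g\ge64r\ln r$, it is at most $2^{k^{O(1)}}$ (Theorem~\ref{thm:main}).
\item If $g=4$, it is $2^{\Theta(k\log k)}$ when $3\le\Delta\le r$, and also when $\Delta$ is large and $r\ge\Delta/2+2\Delta/\ln\Delta$ (Theorem~\ref{thm:trianglefree}).
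\end{enumerate}

For large $\Delta$, Reed's bound is far from the true chromatic number, since $(1+o(1))\Delta/\ln\Delta$ colors suffice \cite{Molloy}. Our results show that, for large girth, it is nevertheless the exact point where the cost of the search changes. For large $\Delta$ the statement remains true with one color fewer, but the search then has to exhaust double-exponentially many states.

Two graph-theoretic results lie behind the threshold. The first is a construction (Theorem~\ref{thm:realize}). With a constant number of precolored vertices, every relation $R\subseteq[r]^n$ can be expressed by the $r$-colorings of a graph of any prescribed girth, pathwidth $n+O(1)$, and maximum degree $2r-2$. The second is a locality theorem (Theorem~\ref{thm:local}). If the maximum degree is at most $2r-3$ and the girth is at least $64r\ln r$, then whether a coloring of a set $B$ extends depends only on the vertices within distance $O(\log|B|)$ of $B$. Hence, for large girth, the degree in the construction is best possible.

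The closest earlier construction is due to M\"uller \cite{Muller}, who realized prescribed sets of colorings by graphs of large girth, without such bounds on the degree or the width. Emden-Weinert, Hougardy and Kreuter \cite{EHK} obtained uniquely $r$-colorable graphs of large girth and degree polynomial in $r$. For large $r$ these cannot exist at degree $2r-2$, because fewer than $r$ colors suffice there. Our list-coloring gadgets are of a familiar kind. They use forbidding paths as in \cite{BC}, and sweep across parallel wires as in \cite{LMS}. The new step is to enforce the lists within degree $2r-2$ and constant extra width (Lemma~\ref{lem:lists}).

On the other side of the threshold, Kostochka \cite{Kostochka} proved Reed's bound for graphs of girth at least $4(\Delta+2)\ln\Delta$. The case $B=\emptyset$ of our locality theorem is his result with a worse constant. We claim no novelty for that case, and the form of his bound suggests a related growth argument. Alon, Brice\~no, Chandgotia, Magazinov and Spinka \cite{ABCMS} found the same numerical threshold in the lattice $\mathbb{Z}^d$, which has frozen $r$-colorings only for $r\le d+1$. Our count of two-colored components is a variant of their Proposition~2.4. Their extension theorem at the threshold relies on the lattice being bipartite. Repairing a coloring within logarithmic distance goes back to Panconesi and Srinivasan \cite{PS}, who treat $r=\Delta$ with a distance logarithmic in the order of the graph.

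\section{Preliminaries}

\par\medskip\noindent\textbf{Basic notation.}
We write $[n]=\{1,\dots,n\}$. The integers $r\ge3$, $g\ge4$ and $\Delta$ are fixed, and implicit constants may depend on them. Note that
\[
r\ge\reed\quad\Longleftrightarrow\quad\Delta\le2r-3.
\]

\par\medskip\noindent\textbf{Graphs.}
Graphs are finite and loopless. Two parallel edges count as a cycle of length $2$. We let $\Prem{\Delta}{g}$ be the class of graphs of maximum degree at most $\Delta$ and girth at least $g$. For a vertex set $X$, we let $N^t[X]$ be the set of vertices at distance at most $t$ from $X$, and we put $N[X]=N^1[X]$.

\par\medskip\noindent\textbf{Colorings and kernels.}
For $B\subseteq V(G)$, we let $\Ext(G,B)$ be the set of maps $B\to[r]$ that extend to a proper $r$-coloring of $G$. A \emph{kernel} of $(G,B)$ is a set $K$ with $B\subseteq K\subseteq V(G)$ and $\Ext(G[K],B)=\Ext(G,B)$. Every superset of a kernel is a kernel. A \emph{list graph} is a graph with a list $L(v)\subseteq[r]$ at each vertex. A \emph{list coloring} is a proper coloring that gives each vertex a color from its list.

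\par\medskip\noindent\textbf{Known results.}
We use the following three facts.
\begin{enumerate}
\item[(F1)] There is an $r$-regular graph of girth at least $g$ \cite{ES}. By passing to a component of its bipartite double cover, we may take it connected and bipartite.
\item[(F2)] Let a connected simple graph have lists with $|L(v)|\ge\deg(v)$ for all $v$. If it has no list coloring, then equality holds at every vertex, and every block is a complete graph or an odd cycle \cite{Borodin,ERT}.
\item[(F3)] There is a constant $\Delta_0\ge3$ such that, for $\Delta\ge\Delta_0$, every triangle-free graph of maximum degree at most $\Delta$ can be colored from any lists of size at least $2\Delta/\ln\Delta$ \cite{Molloy}.
\end{enumerate}

\section{States of the Pruned Search}
\label{sec:states}

We recall what we need from \cite{OU}. A \emph{$k$-instructive tree decomposition} $\tau$ is a term that builds a graph $\mathcal{G}(\tau)$. At each stage some vertices are \emph{active}, and these carry distinct labels from $[k+1]$. An instruction introduces an active vertex, adds an edge between active vertices, forgets a label, or joins two graphs by identifying equally labeled vertices. These terms build exactly the graphs of treewidth at most $k$. The join-free terms build exactly the graphs of pathwidth at most $k$.

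A \emph{DP-core} $\D$ assigns to $\tau$ a finite set $\Gamma_{\D}(\tau)$ of local witnesses. This set is computed from the last instruction and the sets of the immediate subterms, and it determines whether $\tau$ is accepted. The core \emph{decides} a graph property if it accepts $\tau$ exactly when $\mathcal{G}(\tau)$ has the property.

Let $\D_1$ decide the \emph{premise} $\Prem{\Delta}{g}$, and let $\D_2$ decide $r$-colorability. We assume that both cores meet the requirements of the search ISO-BFS-premise \cite[Section~6.2]{OU}, which combines canonization and pruning. In particular, relabelings act on their witnesses. The \emph{state} of $\tau$ consists of its set of active labels and the sets $\Gamma_{\D_1}(\tau)$ and $\Gamma_{\D_2}(\tau)$. Two states are \emph{equivalent} if a relabeling maps one to the other. An equivalence class has at most $(k+1)!$ members.

\begin{definition}[Surviving States]
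We let $\Stw(k)$ be the number of equivalence classes of states of $k$-instructive tree decompositions $\tau$ with $\mathcal{G}(\tau)\in\Prem{\Delta}{g}$. We let $\Spw(k)$ be the same number for join-free $\tau$.
\end{definition}

Clearly $\Spw(k)\le\Stw(k)$. The search expands at most one state from each of these classes, and no other states. If there is no counterexample of width at most $k$, it expands one state from every class.

For upper bounds we have to name the cores. The \emph{standard} core $\D_2$ is the one in \cite[Section~4]{OU}. Its witnesses at $\tau$ are the partitions of the active labels induced by proper $r$-colorings of $\mathcal{G}(\tau)$. The \emph{standard} core $\D_1$ has no witness once the premise fails. Otherwise it has one accepting witness, which stores the degrees of the active vertices and those distances between them that are smaller than $g$.

These data can be updated at each instruction. At a join, degrees add, and distances are obtained by concatenating paths from the two sides. A cycle shorter than $g$ appears exactly when there is a closed walk shorter than $g$ made of nontrivial paths between active vertices, taken alternately from the two sides. Indeed, such a walk never backtracks, and so it contains a cycle. Adding an edge is a special case of a join. Relabelings act by renaming.

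For $g=4$ we also call standard the combination of the maximum-degree, multiple-edge and clique cores in \cite[Section~7]{OU}. On a graph in $\Prem{\Delta}{4}$, the first two store the degrees of the active vertices and the edges between them. The third describes sets of at most three vertices, of which at most one is inactive, and that one is adjacent to the other two. Thus, for either choice, if $G=\mathcal{G}(\tau)$ satisfies the premise and $B$ is its active set, then $\Gamma_{\D_1}(\tau)$ is determined by the labeled graph $G[N^g[B]]$.

With standard cores, a state has size $2^{O(k)}$ and can be canonized by trying all relabelings. The running time of the search is then polynomial in $\Stw(k)\cdot(k+1)!$.

The next two lemmas reduce the counting of states to questions about $\Ext(G,B)$.

\begin{lemma}[Many extension sets give many states]
\label{lem:lower}
Let $\mathcal{F}\subseteq\Prem{\Delta}{g}$ be a family of graphs that contain a common vertex set $B$ with $|B|\le k+1-r$. Suppose that each of them has a path decomposition of width at most $k$ with last bag $B$, and that the sets $\Ext(G,B)$ for $G\in\mathcal{F}$ are distinct. Then $\Spw(k)\ge|\mathcal{F}|/(k+1)!$ for every choice of cores.
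\end{lemma}
\begin{proof}
Each $G\in\mathcal{F}$ is built by a join-free term $\tau_G$ whose active set is $B$. By permuting labels, we may assume that $B$ is labeled in the same way in all these terms.

Let $G,G'\in\mathcal{F}$ be distinct, say with $z\in\Ext(G,B)\setminus\Ext(G',B)$. Append to both terms the instructions that introduce a clique $w_1,\dots,w_r$ and join each $b\in B$ to every $w_c$ with $c\ne z(b)$. There are enough free labels for this. The first resulting graph is $r$-colorable and the second is not. Hence $\Gamma_{\D_2}(\tau_G)\ne\Gamma_{\D_2}(\tau_{G'})$. We obtain $|\mathcal{F}|$ distinct states, at most $(k+1)!$ of them in each class.
\end{proof}

\begin{lemma}[Small kernels give few states]
\label{lem:upper}
Let $f\ge k+2$. Suppose that $(G,B)$ has a kernel of size at most $f$ whenever $G\in\Prem{\Delta}{g}$ and $|B|\le k+1$. Then $\Stw(k)\le2^{O(f\log f)}$ for the standard cores.
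\end{lemma}
\begin{proof}
Let $\tau$ build $G\in\Prem{\Delta}{g}$ with active set $B$, and let $K$ be such a kernel. The state of $\tau$ is determined by $G[K\cup N^g[B]]$ and the labels on $B$. This graph has $O(f)$ vertices and bounded degree, so it can be described, with the labels, by $O(f\log f)$ bits.
\end{proof}

\section{Below Reed's Bound: Realizing Every Relation}
\label{sec:construction}

In this section we build graphs in $\Prem{2r-2}{g}$ with prescribed extension sets. We first work with lists, and then replace each missing color by an edge. The following condition leaves room for these edges.

\begin{definition}
A list graph is \emph{admissible} if it has girth at least $g$ and every vertex $v$ satisfies $\deg(v)+r-|L(v)|\le2r-2$.
\end{definition}

\subsection{Relations as List Colorings}

Let $u,w$ be distinct vertices, and let $a,b\in[r]$. Choose colors $c_0=a,c_1,\dots,c_g=b$ such that consecutive colors differ and $c_2\ne c_0$. This is possible because $r\ge3$ and $g\ge4$. A \emph{link from $u$ to $w$ forbidding $(a,b)$} is a path $u,z_1,\dots,z_g,w$ whose inner vertices are new and have lists $L(z_i)=\{c_{i-1},c_i\}$.

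A coloring of $u$ and $w$ extends to the link if and only if it is not $(a,b)$. Indeed, if $u$ has color $a$, then each $z_i$ is forced to $c_i$, so $w$ cannot have color $b$. If $w$ does not have color $b$, give $z_i$ the color $c_i$ for $i\ge2$, and give $z_1$ a color of its list that is not on $u$. If $w$ has color $b$ and $u$ does not have color $a$, give each $z_i$ the color $c_{i-1}$.

\begin{lemma}[Constraint gadgets]
\label{lem:gadget}
For every $m\ge1$ and $R\subseteq[r]^m$ there is a list graph with terminals $x_1,\dots,x_m$ that has the following properties.
\begin{enumerate}
\item A coloring of the terminals extends to a list coloring if and only if it belongs to $R$.
\item Each terminal has list $[r]$ and degree $r-1$. Every other vertex has a list of size at least $2$ and degree at most $3$.
\item The edges outside the links form disjoint stars centered at the terminals.
\end{enumerate}
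\end{lemma}
\begin{proof}
Give each terminal $r-1$ new neighbors, with lists $\{j,r\}$ for $j\in[r-1]$. The \emph{code} of a color $c$ is the coloring that gives the $j$th neighbor color $r$ if $j=c$, and color $j$ otherwise. It uses exactly the colors other than $c$, so it forces the terminal to have color $c$.

Call all these neighbors $y_1,\dots,y_p$, where $p=m(r-1)\ge2$. Let $E$ be the set of their colorings from the lists that are not the code of a tuple in $R$. It is nonempty, as $2^{r-1}>r$. It suffices to exclude exactly the colorings in $E$.

For each $i\in[p]$ and $\alpha\in E$, add a copy $y_i^\alpha$ with the list of $y_i$, say $\{j,r\}$. Order $y_i$ and its copies cyclically, and add a link forbidding $(j,r)$ from each of them to the next. These links can be colored exactly when $y_i$ and all its copies have the same color.

For each $\alpha\in E$, add new vertices $w_1,\dots,w_p$. The list of $w_1$ is $\{1,3\}$, the list of $w_p$ is $\{2,3\}$, and the other lists are $\{1,2,3\}$. Add a link forbidding $(1,2)$ from $w_i$ to $w_{i+1}$ for each $i<p$. Add a link forbidding $(3,\alpha_i)$ from $w_i$ to $y_i^\alpha$ for each $i\le p$.

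If $y_1,\dots,y_p$ are colored by $\alpha$, then no $w_i$ has color $3$. So $w_1$ has color $1$, and this color propagates to $w_p$, which is impossible. If some $y_i$ does not have color $\alpha_i$, we give $w_i$ color $3$, the vertices before it color $1$, and those after it color $2$. This proves the first property. The other two can be read off the construction.
\end{proof}

Consider a system of constraints over $[r]$ in which each variable occurs in at most two constraints. Take one gadget for each constraint, and identify the terminals that stand for the same variable. The resulting list graph is admissible. Indeed, a terminal has a full list and degree at most $2r-2$. Every other vertex has $\deg(v)+r-|L(v)|\le r+1\le2r-2$. The edges outside the links still form disjoint stars, so every cycle contains a whole link.

\subsection{Removing the Lists}

To remove a color from a list, we join the vertex to a vertex that is forced to have that color. We need an unlimited supply of forced vertices, starting from a constant number. The direct way to force a vertex uses $r-1$ edges to forced vertices and leaves room for $r-1$ further edges, so it gains nothing. We obtain a surplus from trees with lists of size two. The colors on such a tree are not forced, but two vertices at odd distance always show both of them.

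\begin{lemma}[List removal]
\label{lem:lists}
There are a constant $\kappa$, a finite set $P$ and a map $\pi:P\to[r]$, depending only on $r$ and $g$, with the following property. Every admissible list graph $H$ is a subgraph of a graph $G\in\Prem{2r-2}{g}$ with $P\subseteq V(G)\setminus V(H)$ such that:
\begin{enumerate}
\item the list colorings of $H$ are exactly the restrictions of the proper $r$-colorings of $G$ that extend $\pi$;
\item given a path decomposition of $H$ of width $w$ with last bag $X$, the graph $G$ can be chosen to have one of width at most $w+\kappa$ with last bag $X\cup P$.
\end{enumerate}
The graph $G$ can be constructed in polynomial time.
\end{lemma}
\begin{proof}
\textbf{Pumps.}
By (F1), fix a connected $r$-regular bipartite graph $F$ of girth at least $g$. Let it have $2m$ vertices, and hence $rm$ edges. Fix a spanning tree, and subdivide each of the other $(r-2)m+1$ edges once. The resulting graph has $rm+1$ vertices and girth at least $g$.

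For distinct colors $a,b,c$, an \emph{$(a,b,c)$-pump} is a copy of this graph with the following lists. The vertices of $F$ have list $\{a,b\}$. Each subdivision vertex has a \emph{target} $d\notin\{a,b\}$ and list $\{a,b,d\}$. We give target $c$ to $m+1$ of them, and each of the other $r-3$ possible targets to $m$ of them.

In a list coloring of a pump, the spanning tree is properly colored with $a$ and $b$. So one side of $F$ has color $a$ and the other has color $b$. Every subdivision vertex then sees both colors and must take its target. Conversely, this describes a list coloring.

\smallskip\noindent\textbf{Tokens.}
Put $Q=r(rm+1)$ and $M=Q+(2r)^g$. Let $P$ consist of $rM$ vertices, of which $\pi$ gives $M$ to each color. We start from $H$ together with the isolated vertices of $P$, and build $G$ in steps.

We maintain a pool of colored \emph{tokens}, each held by a vertex. A token permits one more edge at its holder. The holder of a token of color $d$ will have color $d$ in every proper $r$-coloring that extends $\pi$. No vertex will hold more than $r-1$ tokens. At the start, each $p\in P$ holds one token of color $\pi(p)$.

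To \emph{ban} color $d$ at a vertex $v$, choose a token of color $d$ whose holder is at distance at least $g$ from $v$ in the current graph. Join the holder to $v$ and delete the token. This creates no cycle shorter than $g$. As long as all degrees are at most $2r-2$, fewer than $(2r)^g$ tokens are held at distance less than $g$ from $v$. So the ban is possible whenever the pool has at least $(2r)^g$ tokens of color $d$.

To \emph{install} a pump, add it as a new component, and ban at each of its vertices every color missing from the list. The vertices of $F$ now have degree $r+(r-2)=2r-2$. Each subdivision vertex has degree $2+(r-3)=r-1$ and is forced to its target. We then give it $r-1$ tokens of that color, so its degree will never exceed $2r-2$.

\smallskip\noindent\textbf{The surplus.}
Installing an $(a,b,c)$-pump neither uses nor creates tokens of color $a$ or $b$. Let another color $d$ be the target of $n_d$ vertices. Then $d$ is banned at the other $rm+1-n_d$ vertices, so the number of tokens of color $d$ changes by
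\[
(r-1)n_d-(rm+1-n_d)=r(n_d-m)-1=
\begin{cases}r-1&\text{if }d=c,\\-1&\text{otherwise.}\end{cases}
\]
A \emph{round} installs an $(i,i+1,i+2)$-pump for each $i\in[r]$, with colors read modulo $r$. Over a round, every color gains $(r-1)-(r-3)=2$ tokens. A round adds $Q$ vertices, so it uses at most $Q$ tokens of each color. If it starts with $M$ tokens of each color, then all its bans are possible.

\smallskip\noindent\textbf{The graph $G$.}
Go through the vertices $v$ of $H$ in order of first appearance in the path decomposition. (If none is given, use a single bag.) For each color $d\notin L(v)$, perform one round, ban $d$ at $v$, and discard tokens until exactly $M$ of each color remain. Since $H$ is admissible, $v$ ends with degree at most $2r-2$. The final graph $G$ thus belongs to $\Prem{2r-2}{g}$, and the construction takes polynomial time.

In a proper $r$-coloring of $G$ that extends $\pi$, every holder has the color of its tokens, by induction on the order of installation. So every vertex of $H$ has a color from its list. Conversely, combine $\pi$, any list coloring of $H$, and a list coloring of each pump. An edge that bans $d$ joins a vertex of color $d$ to a vertex whose list omits $d$. The combined coloring is therefore proper.

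\smallskip\noindent\textbf{The width.}
Replace each bag $X_i$ of $H$ by the following sequence of bags. The first consists of $X_i$, $P$ and the current holders. It is followed by one bag for each round performed for a vertex that first appears in $X_i$. This bag consists of $X_i$, $P$, the holders at the start of the round, and the $Q$ vertices of the round. Finish with the bag $X\cup P$.

Every edge lies in a bag. A pump vertex appears in the bag of its own round, and afterwards for as long as it holds a token, so its bags are consecutive. Between rounds there are at most $rM$ holders. Hence $\kappa=2rM+Q$ suffices.
\end{proof}

\subsection{The Realization Theorem}

\begin{theorem}
\label{thm:realize}
Let $r\ge3$ and $g\ge4$, and let $P$ and $\pi$ be as in Lemma~\ref{lem:lists}. For every $n\ge1$ and $R\subseteq[r]^n$ there is a graph $G_R\in\Prem{2r-2}{g}$, containing $P$ and further vertices $x_1,\dots,x_n$, such that:
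\begin{enumerate}
\item a coloring of $x_1,\dots,x_n$ extends, together with $\pi$, to a proper $r$-coloring of $G_R$ if and only if it belongs to $R$;
\item $G_R$ has a path decomposition of width $n+O(1)$ with last bag $\{x_1,\dots,x_n\}\cup P$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $z^1,\dots,z^h$ be the tuples outside $R$. Take variables $x_i^j$ for $i\in[n]$ and $0\le j\le h$, and variables $q_i^j$ for $0\le i\le n$ and $j\in[h]$. For each $j\in[h]$ and $i\in[n]$, impose one constraint on $(x_i^{j-1},x_i^j,q_{i-1}^j,q_i^j)$. It requires the following:
\begin{itemize}
\item $x_i^j=x_i^{j-1}$;
\item if $q_{i-1}^j=1$ and $x_i^j=z_i^j$, then $q_i^j=1$;
\item $q_0^j=1$ if $i=1$, and $q_n^j\ne1$ if $i=n$.
\end{itemize}
Put $x_i=x_i^h$. In a solution, all the tuples $x^j$ equal $x$. If $x=z^j$, then the value $1$ propagates from $q_0^j$ to $q_n^j$, which is forbidden. If $x_i\ne z_i^j$ for some $i$, then the constraints with index $j$ are met by setting $q_l^j=1$ for $l<i$ and $q_l^j=2$ for $l\ge i$. So $x$ extends to a solution exactly when $x\in R$.

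Each variable occurs in at most two constraints, so the gadgets of Lemma~\ref{lem:gadget} form an admissible list graph $H$. Each gadget has bounded size, since its arity is $4$. For the pairs $(j,i)$ in lexicographic order, take the bag that consists of the corresponding gadget together with $x_1^j,\dots,x_{i-1}^j$ and $x_{i+1}^{j-1},\dots,x_n^{j-1}$. Finish with the bag $\{x_1,\dots,x_n\}$. This is a path decomposition of $H$ of width $n+O(1)$. Now apply Lemma~\ref{lem:lists}.
\end{proof}

\section{At Reed's Bound: Locality for Large Girth}
\label{sec:locality}

We now show that, for large girth, no such construction exists at degree $2r-3$. Put
\[
\lambda=1+\frac1{8r}\qquad\text{and}\qquad J=\lceil9r\ln(32r^2)\rceil.
\]
Since $\ln\lambda\ge1/(9r)$ and $r\ge3$, we have
\begin{equation}
\label{eq:constants}
\lambda^J\ge32r^2\qquad\text{and}\qquad J+16r\le18r\ln r+48r<64r\ln r.
\end{equation}

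The next lemma says that a set $Z$ cannot force the color of a vertex $v$ if it is sparse as seen from $v$. Intuitively, we grow a set of vertices to which the task of changing color can be passed on. The set grows geometrically until the task can be completed. The girth keeps recent steps from interfering with each other, and the older steps involve so few vertices that we can avoid them.

\begin{lemma}[Recoloring one vertex]
\label{lem:recolor}
Let $G$ have maximum degree at most $2r-3$ and girth at least $64r\ln r$, and let $\varphi$ be a proper $r$-coloring of $G$. Let $v\in V(G)$ and $Z\subseteq V(G)$ satisfy
\[
|Z\cap N^{t+1}[v]|\le\lambda^{t-J}\qquad\text{for every integer }t\ge0.
\]
Then $G$ has a proper $r$-coloring that agrees with $\varphi$ on $Z$ and differs from $\varphi$ at $v$.
\end{lemma}
\begin{proof}
\textbf{Pieces.}
Let $A\subseteq V(G)$. A \emph{piece} of $A$ consists of a pair of colors $\{a,b\}$ and the vertex set $C$ of a component of $G[A\cap\varphi^{-1}(\{a,b\})]$. We denote it by $C$. An \emph{exit} of the piece is an edge from $C$ to a vertex outside $A$ of color $a$ or $b$. Let $\partial(C)$ be the number of exits, and let $e(C)$ be the number of edges inside $C$.

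Each vertex of $A$ lies in exactly $r-1$ pieces. Each edge inside $A$ lies in exactly one piece, and each edge leaving $A$ is an exit of exactly one piece. Since $e(C)\ge|C|-1$, we get
\[
\sum_C\bigl(2-\partial(C)\bigr)\ \ge\ \sum_C\bigl(2|C|-2e(C)-\partial(C)\bigr)
\ =\ 2(r-1)|A|-\sum_{u\in A}\deg(u)\ \ge\ |A|.
\]
Hence at least $|A|/2$ pieces have at most one exit.

\smallskip\noindent\textbf{Growth.}
Put $A_0=\{v\}$, and $A_t=\emptyset$ for $t<0$. Given $A_t$ with $t\ge0$, call a piece of $A_t$ \emph{usable} if it has at most one exit, has at most $8r$ vertices, and is disjoint from $N[A_{t-J}\cup Z]$. If some usable piece has no exit, we stop. Otherwise we form $A_{t+1}$ by adding to $A_t$ the outer end of the exit of each usable piece. For each new vertex we record one usable piece whose exit leads to it. Note that $A_t\subseteq N^t[v]$.

We claim that $|A_{t+1}|\ge\lambda|A_t|$ whenever we do not stop at time $t$. Assume this for all earlier times. Then $|A_{t-J}|\le\lambda^{-J}|A_t|$ and $|A_t|\ge\lambda^t$. By \eqref{eq:constants} and the hypothesis, each of the sets $A_{t-J}$ and $Z\cap N^{t+1}[v]$ has at most $|A_t|/(32r^2)$ vertices. A closed neighborhood has fewer than $2r$ vertices, so
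\[
\bigl|A_t\cap N[A_{t-J}\cup Z]\bigr|\le2r\cdot\frac{2|A_t|}{32r^2}=\frac{|A_t|}{8r}.
\]
Thus at most $|A_t|/8$ pieces meet $N[A_{t-J}\cup Z]$. The sizes of the pieces sum to $(r-1)|A_t|$, so at most $|A_t|/8$ pieces have more than $8r$ vertices. This leaves at least $|A_t|/4$ usable pieces. Their exits are distinct edges, so they have at least $|A_t|/(8r)$ distinct outer ends. The claim follows. Since $G$ is finite, the process stops.

\smallskip\noindent\textbf{Tracing back.}
Take a vertex in a usable piece without an exit, and follow the recorded exits back to $v$. We obtain a path $v=x_0,x_1,\dots,x_m$, times $t_0,\dots,t_m$, and usable pieces $C_i$ of $A_{t_i}$ with $x_i\in C_i$. For $i<m$, the only exit of $C_i$ is $x_ix_{i+1}$, and $C_m$ has no exit. The times increase strictly, because $x_{i+1}\in A_{t_{i+1}}\setminus A_{t_i}$.

Let $T_0=C_0$. For $i\ge1$, let $T_i$ be the vertex set of the component of $G[C_i\setminus\{x_{i-1}\}]$ that contains $x_i$. We claim that, for $i<j$, the sets $T_i$ and $T_j$ are disjoint, and no edge joins them except $x_ix_{i+1}$ when $j=i+1$.

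If $j-i\ge J$, then $T_i\subseteq A_{t_j-J}$, and the claim holds because $C_j$ is usable. Suppose that $j-i<J$. The set $T_i\cup T_j\cup\{x_i,\dots,x_j\}$ is connected and has fewer than $J+16r$ vertices. By \eqref{eq:constants}, it induces a tree. The set $T_i$ is connected, contains $x_i$ and avoids $x_{i+1}$. It therefore lies on the $x_i$-side of the edge $x_ix_{i+1}$ in this tree. In the same way, $T_j$ lies on the $x_j$-side of $x_{j-1}x_j$. These two sides are disjoint, and an edge joins them only if $j=i+1$, in which case it is $x_ix_{i+1}$. This proves the claim.

\smallskip\noindent\textbf{Swapping.}
On each $T_i$, exchange the two colors of the piece $C_i$. This changes the color of $v$ and no color on $Z$. We check that the new coloring is proper.

Edges inside a set $T_i$ remain properly colored. On an edge $x_ix_{i+1}$, the vertex $x_i$ receives $\varphi(x_{i+1})$, while $x_{i+1}$ gives up that color. Finally, let $u\in T_i$ have a neighbor $w$ outside all the sets $T_j$, and suppose that $\varphi(w)$ is one of the two colors of $C_i$. If $w\in A_{t_i}$, then $w\in C_i$, so $w\in T_i$ or $w=x_{i-1}\in T_{i-1}$. If $w\notin A_{t_i}$, then $uw$ is an exit of $C_i$, so $w=x_{i+1}\in T_{i+1}$. Both cases contradict the choice of $w$. Hence $uw$ remains properly colored.
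\end{proof}

\begin{theorem}[Locality]
\label{thm:local}
Let $r\ge3$, and let $G$ have maximum degree at most $2r-3$ and girth at least $64r\ln r$. Let $B\subseteq V(G)$ and $\rho=J+\lceil9r\ln(|B|+1)\rceil$. Then $N^\rho[B]$ is a kernel of $(G,B)$. It has $O\bigl((|B|+1)^{1+9r\ln(2r)}\bigr)$ vertices.
\end{theorem}
\begin{proof}
Take a proper $r$-coloring of $G[N^\rho[B]]$, and add the other vertices of $G$ as isolated vertices with arbitrary colors. We insert the missing edges one at a time, keeping the coloring proper and its restriction to $B$ unchanged.

Let $uv$ be the next edge. One of its ends, say $v$, lies outside $N^\rho[B]$. If $u$ and $v$ have different colors, there is nothing to do. Otherwise we apply Lemma~\ref{lem:recolor} to the current graph, which does not yet contain $uv$, with $Z=B\cup\{u\}$.

In this graph, the distance from $v$ to $B$ exceeds $\rho$. The distance from $v$ to $u$ exceeds $J$, by the girth of $G$ and \eqref{eq:constants}. So $Z\cap N^{t+1}[v]$ is empty for $t<J$, and has at most one element for $J\le t<\rho$. For $t\ge\rho$ it has at most $|B|+1\le\lambda^{t-J}$ elements. The lemma therefore changes the color of $v$ while fixing $u$ and $B$, and we can insert $uv$.

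The size bound follows from $|N^\rho[B]|\le|B|(2r)^\rho$.
\end{proof}

A radius of order $\log|B|$ is necessary. Take a rooted tree with all leaves at the same depth, in which the root has $r$ children and every other inner vertex has $r-1$. The leaves can be colored so as to force distinct colors on the children of the root. This coloring extends to every vertex but the root.

\section{The Size of the Search Space}

We now combine the previous sections to obtain our main theorem.

\begin{theorem}
\label{thm:main}
Fix $r\ge3$, $g\ge4$ and $\Delta$, and consider the statement $\Col(\Delta,g,r)$.
\begin{enumerate}
\item If $r<\reed$, then $\Spw(k)\ge2^{\Omega(r^k)}$ for every choice of cores. For the standard cores, both $\Spw(k)$ and $\Stw(k)$ are $2^{\Theta(r^k)}$.
\item If $r\ge\reed$ and $g\ge64r\ln r$, then $\Stw(k)\le2^{k^{O(1)}}$ for the standard cores.
\end{enumerate}
\end{theorem}
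\begin{proof}
In the first case $\Delta\ge2r-2$, so the graphs $G_R$ of Theorem~\ref{thm:realize} satisfy the premise. Take $n=k-O(1)$ such that they have path decompositions of width at most $k$, with a last bag $B=\{x_1,\dots,x_n\}\cup P$ of size at most $k+1-r$. The sets $\Ext(G_R,B)$ are distinct for distinct $R\subseteq[r]^n$. By Lemma~\ref{lem:lower},
\[
\Spw(k)\ge\frac{2^{r^n}}{(k+1)!}=2^{\Omega(r^k)}.
\]
For the standard cores, the active labels and $\Gamma_{\D_1}$ take $2^{O(k\log k)}$ values, since they are determined by a labeled graph of bounded degree with $O(k)$ vertices. Given the active labels, $\Gamma_{\D_2}$ is a subset of a set of at most $r^{k+1}$ partitions. Hence $\Stw(k)\le2^{O(r^k)}$.

In the second case $\Delta\le2r-3$, and the bound follows from Theorem~\ref{thm:local} and Lemma~\ref{lem:upper}.
\end{proof}

If the statement is false, the search may stop at a counterexample before it has seen all surviving states. For true statements the lower bound applies to the running time. By (F3), we obtain the following.

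\begin{corollary}
Let $\Delta$ be sufficiently large, let $r=\reed-1$, and let $g\ge4$. Then $\Col(\Delta,g,r)$ is true, and ISO-BFS-premise expands $2^{\Omega(r^k)}$ states in verifying it for pathwidth at most $k$, for every choice of cores.
\end{corollary}

The first part of Theorem~\ref{thm:main} includes triangle-free graphs, but the second does not. For these graphs, known coloring theorems give linear kernels in two ranges. The argument for the second range follows a remark in \cite[Section~5.4]{ABCMS}.

\begin{theorem}
\label{thm:trianglefree}
Let $g=4$ and $r\ge3$. Suppose that $3\le\Delta\le r$, or that $\Delta\ge\Delta_0$ and $r\ge\Delta/2+2\Delta/\ln\Delta$. Then $\Spw(k)$ and $\Stw(k)$ are $2^{\Theta(k\log k)}$ for the standard cores. The lower bound holds for every choice of cores, and the upper bound also holds for $\Delta\le2$.
\end{theorem}
\begin{proof}
For the upper bound, by Lemma~\ref{lem:upper}, it suffices to find a kernel of size $O(|B|)$ for each $G\in\Prem{\Delta}{4}$ and $B\subseteq V(G)$.

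Suppose that $\Delta\le r$. Let $C$ be a component of $G-B$ to which some proper coloring of $G[B]$ does not extend. Apply (F2) to the lists of colors left by this coloring. Every vertex of $C$ has degree $r$ in $G$, and every block of $C$ with an edge is a single edge or a cycle of length at least $5$. So $C$ has at most $\frac54|C|$ edges, and it sends at least $(r-\frac52)|C|\ge|C|/2$ edges to $B$. These components therefore have at most $2\Delta|B|$ vertices in total. Together with $B$, they form a kernel.

In the second range, start with $K=B$, and repeatedly add a vertex with more than $\Delta/2$ neighbors in $K$. Each addition decreases the number of edges leaving $K$, so there are at most $\Delta|B|$ additions. At the end, any proper coloring of $G[K]$ leaves at least $r-\Delta/2$ colors at each other vertex. It extends by (F3), so $K$ is a kernel.

For the lower bound, let $n=\lfloor(k+1-r)/2\rfloor$, and let $B$ consist of two disjoint sets of size $n$. Let $\mathcal{F}$ be the family of simple graphs on $B$ that are unions of three perfect matchings between these sets. Each of them has at most $3^n$ perfect matchings, so $|\mathcal{F}|\ge(n!)^3/3^{3n}$. Two vertices on opposite sides can share a color in a proper $r$-coloring exactly when they are not adjacent. So the sets $\Ext(G,B)$ are distinct. Lemma~\ref{lem:lower} gives $\Spw(k)\ge(n!)^3/(3^{3n}(k+1)!)=2^{\Omega(k\log k)}$.
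\end{proof}

The tables in \cite{OU} concern Reed's bound for $\Delta\in\{2,3,4\}$, where $\Delta\le r$ and the statement is true by Brooks' theorem. By Theorem~\ref{thm:trianglefree}, the pruned search takes time $2^{O(k\log k)}$ in these cases. Without pruning, the search also reaches the states of the graphs $G_R$, so it visits $2^{\Omega(r^k)}$ states even with canonization. Pruning thus removes one exponential there, while canonization saves a factor of at most $(k+1)!$.

The same threshold appears in a problem that does not mention width.

\begin{corollary}
Fix $r\ge3$, $g\ge64r\ln r$ and $\Delta$. Consider the problem of deciding whether a coloring of a set $B$ extends to a proper $r$-coloring of a graph $G\in\Prem{\Delta}{g}$. If $r\ge\reed$, every instance reduces in polynomial time to one of size polynomial in $|B|$. If $r<\reed$, the problem is NP-complete even when $|B|$ is bounded by a constant.
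\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:local}. For the second, take a 3-CNF formula and represent truth values by the colors $1$ and $2$. Give each occurrence of a variable its own copy, and tie the copies together by a chain of equality constraints of arity at most $3$. Each variable now occurs in at most two constraints. Lemmas~\ref{lem:gadget} and~\ref{lem:lists} give a graph in $\Prem{2r-2}{g}$ to which $\pi$ extends exactly when the formula is satisfiable.
\end{proof}

\section{Conclusion}

We have shown that, with at least three colors but fewer than Reed's bound, canonization and pruning leave double-exponentially many states, however large the girth. Better cores for the premise and for colorability cannot change this. A faster method would have to do more than merge equivalent states, for instance by discarding dominated states or by using a colorability core that is correct only under the premise. Our bounds are asymptotic and have large constants, so they do not predict the counts at the small widths reached in \cite{OU}.

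Two questions remain open. The first is whether Theorem~\ref{thm:local} has a version with kernels of linear size, which would lower $2^{k^{O(1)}}$ to $2^{O(k\log k)}$. The second is the number of states at Reed's bound itself for triangle-free graphs with $\Delta\ge5$, which we have not determined. Extending Theorem~\ref{thm:local} to girth $4$ would bound this number by $2^{k^{O(1)}}$. Its case $B=\emptyset$ would also prove Reed's conjecture for triangle-free graphs.

\end{document}
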